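# The Size of the Extended k-opt Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider neighborhood search for the symmetric traveling salesman problem on $n$ cities with arbitrary edge costs. The extended neighborhood $k\text{-opt}^*(T)$ consists of the tours that cost at least as much as $T$ in every instance in which $T$ is $k$-optimal. Orlin and Sharma proved that $2\text{-opt}^*(T)$ has at least $(n-3)(\lceil n/2\rceil-3)!$ members. We characterize its members and count them exactly for every $n\ge5$. Their number is asymptotic to $\frac12\sqrt{\pi/n}\,(n/e)^{n/2}e^{\sqrt n-5/4}$. For every fixed $k\ge2$, we determine the size of $k\text{-opt}^*(T)$ up to a factor $e^{o(n)}$. We then let $k$ grow with $n$. The fraction of all tours that lie in $k\text{-opt}^*(T)$ tends to 0 if $4^k=o(n)$, and it tends to 1 if $k\ge(\log_2 n)^{102}$.

## 1. Introduction

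An instance of the traveling salesman problem (TSP) assigns a real cost to each edge of the complete undirected graph on $n$ nodes. Its feasible solutions are the $(n-1)!/2$ tours. The *$k$-opt neighborhood* of a tour $T$ consists of the tours obtained from $T$ by exchanging at most $k$ edges. The tour $T$ is *$k$-optimal* if none of these is cheaper.

Orlin and Sharma [2002] introduced the *extended neighborhood* of a neighborhood structure: the largest structure that has the same local optima in every instance. By their Lemma 1, a tour $T'$ belongs to the extended neighborhood $k\text{-opt}^*(T)$ if and only if $T'$ costs at least as much as $T$ whenever $T$ is $k$-optimal. We write
$$N_k(n)=|k\text{-opt}^*(T)|,$$
which does not depend on $T$.

The independent 2-opt neighborhood of Potts and van de Velde [1995] gives $N_2(n)=\Omega(1.75^n)$. Theorem 5 of Orlin and Sharma raises this to $N_2(n)\ge(n-3)(\lceil n/2\rceil-3)!$. We know of no later improvement, no nontrivial upper bound, and no estimate that takes advantage of $k>2$.

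Two related quantities have been studied. Punnen, Margot and Kabadi [2003] showed that a 2-optimal tour is at least as good as $(n-2)!/2$ tours. Those tours vary with the costs, whereas $k\text{-opt}^*(T)$ is one set that serves for all costs. Manthey and van Rhijn [2024] studied the number of 2-optimal tours of an instance.

Our contributions are the following.

1. For $n\ge5$ we give a combinatorial description of $2\text{-opt}^*(T)$ and an exact formula for $N_2(n)$. The formula yields
$$N_2(n)\sim\tfrac12\sqrt{\pi/n}\;(n/e)^{n/2}\,e^{\sqrt n-5/4}.$$
Up to a polynomial factor, this is $2^{n/2}e^{\sqrt n}$ times the earlier bound.

2. For every fixed $k\ge2$ we show that
$$N_k(n)=\Big(\frac{s_k}{(k-1)!}\Big)^{n/k}\Big(\frac ne\Big)^{(1-1/k)n}e^{o(n)},$$
where $s_k$ is the number of types of sequential $k$-exchanges. For example, $N_3(n)=2^{n/3}(n/e)^{2n/3}e^{o(n)}$.

3. We show that $k\text{-opt}^*(T)$ contains at most an $O(4^k/n)$ fraction of all tours, and that it contains **almost all tours** once $k\ge(\log_2n)^{102}$.

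Section 2 collects the basic tools. Section 3 treats $k=2$, and Section 4 treats fixed $k$. Section 5 states the result for growing $k$ and reduces its harder half to an approximation problem, which is solved in Sections 6 and 7. Section 8 states what remains open.

## 2. Moves and the Extended Neighborhood

In this section we restate the geometric characterization of Orlin and Sharma and prove a lemma on random reconnections of a tour.

The node set is $\mathbb Z_n$, and $T$ has the edges $\{i,i+1\}$. Edges of $T$ are *red*, and edges added to $T$ are *blue*. A *move* is an edge set $W$ such that $T\triangle W$ is a tour. Its *size* is its number of red edges. A move has equally many red and blue edges at each node, so it splits into closed alternating trails. It is *sequential* if it can be traversed as a single such trail.

**Proposition 1** (Orlin and Sharma [2002], Corollary 1). *Let $x$ and $x'$ be the incidence vectors of $T$ and of a tour $T'$. Then $T'\in k\text{-opt}^*(T)$ if and only if $x'-x$ is a nonnegative combination of the vectors $x''-x$, where $x''$ ranges over the $k$-opt neighbors of $T$.*

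All these vectors are nonpositive on $T$ and nonnegative elsewhere. The condition therefore says that the indicator vector of $T\triangle T'$ is a nonnegative combination of indicator vectors of moves of size at most $k$. Only moves contained in $T\triangle T'$ can occur.

An exchange of $m$ edges in a tour is described by three perfect matchings on the $2m$ ends of the deleted edges:

- $A$ pairs the two ends of each deleted edge;
- $S$ pairs the two ends of each remaining path, which may be a single node;
- $B$ pairs the two ends of each added edge.

The union $A\cup S$ is a single cycle, and the cycles of $B\cup S$ correspond to the cycles of the new graph. Let $s_m$ be the number of choices of $B$ for which $A\cup B$ and $B\cup S$ are both single cycles. These are signed Hultman numbers, with $s_2,s_3,s_4,s_5=1,4,20,148$ (Grusea and Labarre [2011]). A set of $m$ red edges is the red part of at most $s_m$ sequential moves, and of exactly $s_m$ if the edges are pairwise at distance at least 2 in $T$.

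The next lemma uses a standard exposure argument; compare Kim and Wormald [2001].

**Lemma 1.** *Fix perfect matchings $A$ and $B$ on $2m$ points. There are $2^{m-1}(m-1)!$ perfect matchings $S$ for which $A\cup S$ is a single cycle. If $S$ is uniform among them, then $B\cup S$ is a single cycle with probability at least $1/(2\sqrt m)$, and its expected number of cycles is at most $2+\ln m$.*

**Proof.** Build $S$ one pair at a time. When $2j\ge4$ points are unmatched, the first of them may be paired with any of the $2j-2$ unmatched points outside its own path in $A\cup S$. The last pair is forced. This gives the count. At most one of the $2j-2$ choices closes a cycle in $B\cup S$. So the probability of a single cycle is at least
$$\prod_{j=2}^m\Big(1-\frac1{2j-2}\Big)=\binom{2m-2}{m-1}4^{1-m}\ge\frac1{2\sqrt m},$$
and the expected number of cycles is at most $1+\sum_{j=2}^m1/(2j-2)$. ♦

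The lemma applies when we delete a uniformly random sequence of $m$ distinct directed edges from a tour, even if the first edge is fixed. Their cyclic order and directions are uniform, and so $S$ is uniform.

## 3. The Exact Size of 2-opt\*

In this section we show that fractional combinations of 2-opt moves produce almost no new tours. We then count the integral combinations. We assume $n\ge5$.

A *chord* is a pair $\{i,j\}$ that is not an edge of $T$. The 2-opt move indexed by this chord deletes $\{i,i+1\},\{j,j+1\}$ and adds $\{i,j\},\{i+1,j+1\}$. For a matching $M$ on $\mathbb Z_n$, not necessarily perfect, let $T_M$ be the 2-regular multigraph obtained by making these changes for all pairs of $M$. A pair $\{i,i+1\}$ changes nothing. We call $M$ *proper* if all its pairs are chords. A *star tour* is a tour with edges $\{i,i+t\}$ for $i\in\mathbb Z_n$, where $2\le t<n/2$ and $\gcd(t,n)=1$.

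**Theorem 1.** *Let $n\ge5$. A tour lies in $2\text{-opt}^*(T)$ if and only if it is a star tour or equals $T_M$ for a proper matching $M$. For a tour other than a star tour, $M$ is unique. A star tour arises from two proper matchings if $n$ is even, and from none if $n$ is odd.*

**Proof.** By Proposition 1, a tour $T'$ lies in $2\text{-opt}^*(T)$ if and only if there are numbers $\lambda_{ij}\ge0$, one for each chord, with
$$x'_{ij}=\lambda_{ij}+\lambda_{i-1,j-1}\quad\text{for each chord }\{i,j\},\tag{1}$$
$$x'_{i,i+1}=1-\sum\nolimits_j\lambda_{ij}\quad\text{for each }i.\tag{2}$$
The integral solutions are exactly the indicator vectors of the proper matchings $M$ with $T_M=T'$.

Divide the chords into orbits under the rotation $i\mapsto i+1$. If some chord of an orbit is absent from $T'$, then (1) forces $\lambda=0$ on that chord. It then determines $\lambda$ successively around the orbit, with integer values.

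Every orbit has $n$ chords, except the orbit of the diameters $\{i,i+n/2\}$ when $n$ is even. If $T'$ is not a star tour, it contains no complete orbit of size $n$. Hence any solution $\lambda$ is uniquely determined and integral off the diameters. By (2), the same holds on the diameters.

If $T'$ is a star tour, then $\lambda$ vanishes off its orbit, and $\lambda=1/2$ on the orbit is a solution. An integral solution must alternate between 0 and 1 around the orbit. This is impossible for odd $n$. For even $n$ the step $t$ is odd, so both alternating vectors are perfect matchings and satisfy (2). ♦

The following count is known in another form. By Wick's formula it is the linear coefficient in $\mathbb E\operatorname{tr}X^{2m}=N(N+2)\cdots(N+2m-2)$, where $X$ is an $N\times N$ matrix of independent standard real Gaussians (Sommers and Khoruzhenko [2009]; see also Forrester and Rains [2009]). We include a short proof.

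**Lemma 2.** *For $m\ge1$, exactly $2^{m-1}(m-1)!$ perfect matchings $M$ of $\mathbb Z_{2m}$ form a single cycle together with their rotation $M+1$.*

**Proof.** The permutation representation of the symmetric group on perfect matchings is the sum, without multiplicities, of the irreducible representations indexed by partitions of $2m$ into even parts (Macdonald [1995], Section VII.2). Let $H(M,M')=1$ if $M\cup M'$ is a single cycle, and let it be 0 otherwise. The matrix $H$ commutes with the group, so it acts as a scalar on each summand.

The required number is $\operatorname{tr}(H\rho)$, where $\rho$ is the rotation. By the Murnaghan–Nakayama rule, an irreducible character vanishes on a $2m$-cycle unless its partition is a hook. The only hook with all parts even is $(2m)$, the trivial representation. So the trace equals the row sum of $H$, which Lemma 1 gives. ♦

**Theorem 2.** *Let $b_r=1+\sum_{m\ge1}\binom r{2m}2^{m-1}(m-1)!$, and let $\varphi$ be Euler's function. For $n\ge5$,*
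$$N_2(n)=\sum_{j=0}^{\lfloor n/2\rfloor}(-1)^j\frac n{n-j}\binom{n-j}j\,b_{n-2j}\;-\;(-1)^n\Big(\frac{\varphi(n)}2-1\Big).$$
*As $n\to\infty$, we have $N_2(n)\sim\frac12\sqrt{\pi/n}\,(n/e)^{n/2}e^{\sqrt n-5/4}$.*

**Proof.** Suppose that $M$ matches the nodes $i_1<\dots<i_{2m}$. Deleting the edges $\{i_t,i_t+1\}$ leaves $2m$ paths. Give the label $t$ to the path ending at $i_t$, so that $i_t+1$ lies on path $t+1$. Contracting the paths turns $T_M$ into $M'\cup(M'+1)$, where $M'$ is the matching induced on the labels. By Lemma 2, any given set of $r$ nodes therefore carries exactly $b_r$ matchings $M$ for which $T_M$ is a tour, the empty matching included.

There are $\frac n{n-j}\binom{n-j}j$ sets of $j$ disjoint pairs of the form $\{i,i+1\}$, and such pairs do not affect $T_M$. By inclusion–exclusion, the sum in the theorem counts the proper matchings for which $T_M$ is a tour. There are $\varphi(n)/2-1$ star tours, and Theorem 1 gives the correction term.

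Let $I_r$ be the number of matchings on $r$ points. Chowla, Herstein and Moore [1951] proved that $I_r\sim2^{-1/2}(r/e)^{r/2}e^{\sqrt r-1/4}$. If $m$ is the number of pairs in a uniform matching, then $b_r=I_r\,\mathbb E\,p_m$, where $p_0=1$ and
$$p_m=\frac{2^{m-1}(m-1)!}{(2m-1)!!}\le1,\qquad p_m\sim\tfrac12\sqrt{\pi/m}.$$
The expected number of ordered pairs of unmatched points is $r(r-1)I_{r-2}/I_r\le r$. So more than $r^{0.9}$ points are unmatched with probability $O(r^{-0.8})$, and $b_r\sim I_r\sqrt{\pi/(2r)}$.

It follows that, for fixed $j$, the $j$-th term of the sum is asymptotic to $(-1)^jb_n/j!$. By the Bonferroni inequalities, the sum is asymptotic to $b_n/e$. This is the stated expression. ♦

For $n=5,\dots,10$ the formula gives $7,\ 16,\ 52,\ 158,\ 519,\ 1767$.

## 4. The Size of k-opt\* for Fixed k

In this section we show that, on the exponential scale, $k\text{-opt}^*(T)$ is accounted for by disjoint unions of sequential moves of size $k$. Constants, including $C$, may depend on $k$. Put
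$$\Phi(n)=\Big(\frac{s_k}{(k-1)!}\Big)^{n/k}\Big(\frac ne\Big)^{(1-1/k)n}.$$

**Theorem 3.** *For every fixed $k\ge2$,*
$$n^{-O(1)}\,\Phi(n)\le N_k(n)\le\Phi(n)\exp\Big(O\big(n^{1-\frac1{2k(k-1)}}\big)\Big).$$

**Proof.** *Lower bound.* We maintain a 2-regular graph $F$, initially $T$. A red edge still in $F$ is *free*. Let $H$ consist of $T$ and all edges added so far, so that $H$ has maximum degree at most 4. While the number $m$ of free edges exceeds a sufficiently large constant, choose the first free edge and $k-1$ others so that any two chosen edges

(a) are at distance greater than $2k$ in $H$, and

(b) if on the same cycle of $F$, are separated by at least two free edges in each direction.

Apply to $F$ one of the $s_k$ sequential moves of $T$ with these red edges. Each chosen edge excludes $O(1)$ others, so there are at least $(m-C)^{k-1}s_k/(k-1)!$ choices. By Stirling's formula, the product over $m=n,n-k,\dots$ is at least $n^{-O(1)}\Phi(n)$.

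Different runs end in different graphs $F$. To see this, take a closed alternating trail of length $2k$ in $H$, and consider the latest move that contributes a blue edge to it. By (a), the trail cannot pass between two chosen edges of that move using only older edges. The blue edges of the move link its chosen edges in a single cycle, so the trail uses all $k$ of them and equals the move. Thus $F$ determines the moves. The first-edge rule determines their order.

Every cycle of $F$ has at least two free edges at all times. Indeed, consider a path left by deleting the chosen edges. By (b) it has two free edges, unless its two ends belong to the same chosen edge. In that case it has at least one free edge, and the move joins it to another path.

Hence the final $F$ has $O(1)$ cycles. The 2-opt move of $T$ on two free edges in different cycles merges those cycles into one, which again has at least two free edges. After $O(1)$ such merges we obtain a tour $T'$ for which $T\triangle T'$ is a disjoint union of moves of size at most $k$. So $T'\in k\text{-opt}^*(T)$. Each $T'$ arises from $n^{O(1)}$ graphs $F$, and the lower bound follows.

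*Upper bound.* Let $T'\in k\text{-opt}^*(T)$. Choose a maximal family of sequential moves of size $k$ in $T\triangle T'$ with pairwise disjoint sets of blue edges. Suppose it has $q$ members. Call their blue edges *covered*, so that $\Delta=n-kq$ edges of $T'$ are uncovered. We bound the number of tours with a given $\Delta$.

Let $\mu_i$ be the number of members containing $\{i,i+1\}$. The number of uncovered edges of $T'$ at node $i$ is $2-\mu_{i-1}-\mu_i$. These numbers lie in $\{0,1,2\}$ and sum to $2\Delta$, and together with $\mu_0$ they determine $\mu$. So there are at most $3\binom{2n}{2\Delta}$ vectors $\mu$. Given $\mu$, the family is specified by dividing $kq$ copies of red edges into $k$-sets and choosing a move on each. The number of possibilities is at most
$$\frac{(kq)!}{k!^q\,q!}\,s_k^q\le C^{\Delta+1}\,\Phi(n)\,n^{-(1-1/k)\Delta}.$$

It remains to describe the uncovered edges. They meet at most $2\Delta$ nodes, which are known from $\mu$, so there are at most $4^\Delta$ choices for $T\cap T'$. By Proposition 1, every uncovered blue edge lies on a closed alternating trail inside a move $W\subseteq T\triangle T'$ of size at most $k$. This trail has at most $k-1$ uncovered blue edges. Otherwise it would equal $W$ and could be added to the family.

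Take the first node at which an edge of $T'$ is still unknown, and describe such a trail starting with that edge. Suppose the trail has $j$ unknown edges, where $1\le j\le k-1$. We record the far ends of the first $j-1$ of them. Each step on a red or known blue edge has at most two possibilities. The far end of the last unknown edge is found by following the trail backward from its start. So the trail has at most $Cn^{j-1}\le Cn^{j(1-1/(k-1))}$ descriptions. Repeating this, we describe all remaining edges in at most $C^\Delta n^{\Delta(1-1/(k-1))}$ ways.

Multiply these bounds and use $\binom{2n}{2\Delta}\le(en/\Delta)^{2\Delta}$. With $a=Cn^{1-1/(2k(k-1))}$, and the term for $\Delta=0$ read as 1, we obtain
$$N_k(n)\le C\,\Phi(n)\sum_{\Delta=0}^n(a/\Delta)^{2\Delta}\le C(n+1)\,e^{2a/e}\,\Phi(n).\qquad♦$$

## 5. The Size of k-opt\* for Growing k

In this section and the next two we prove the following theorem.

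**Theorem 4.** *The fraction of all tours that lie in $k\text{-opt}^*(T)$*

(a) *is $O(4^k/n)$, with an absolute implied constant;*

(b) *tends to 1 as $n\to\infty$ if $k\ge(\log_2n)^{102}$.*

Let $\pi$ now denote a uniformly random cyclic permutation of the nodes, and let $T'$ have the edges $\{v,\pi(v)\}$. We write *whp* for "with probability tending to 1", and we assume that $n$ is large. We reveal $\pi$ by querying values $\pi(v)$ or $\pi^{-1}(v)$. An answer is restricted only by injectivity and by the absence of short cycles. This gives the following fact.

**(E)** If at most $n^{2/3}$ edges have been exposed, the answer to a new query at $v$ is uniform on a set of at least $n-n^{2/3}-1$ nodes. That set contains every node other than $v$ that meets no exposed edge.

**Proof of Theorem 4(a).** We may assume $4^k\le n$. With probability $1-O(n^{-2})$, node 0 meets an edge of $T'\setminus T$. If $T'\in k\text{-opt}^*(T)$, this edge starts a closed alternating trail with $j\le k$ blue edges, all in $T'$. There are at most $2^jn^{j-1}$ possible trails for each $j$, and each is present with probability at most $(2/(n-j))^j$. The sum over $j\le k$ is $O(4^k/n)$. ♦

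For part (b) we use the parameters
$$L=\log_2n,\qquad J=\lceil L^{100}\rceil,\qquad\eta=J^{-1/2},\qquad D=J^5,$$
$$h=\lceil5\log_2L\rceil,\qquad g=\lceil150\log_2J\rceil,\qquad R=\lfloor\sqrt L\rfloor,\qquad\ell=\lceil L/2\rceil.$$
Note that $5h\le g=o(R)$.

Let $G$ be the 4-regular multigraph formed by a red copy of $T$ and a blue copy of $T'$. An edge of $T\cap T'$ is *doubled*. Let $G^\circ=T\triangle T'$. A vector on the edges of $G^\circ$ is *balanced* if its red sum equals its blue sum at each node. Let $\mathcal K$ be the cone generated by the indicator vectors of the moves in $G^\circ$ of size at most $L^{102}$. We must show that whp the all-ones vector $\mathbf 1$ lies in $\mathcal K$.

Call $d$ a *demand* if it is balanced and $\|d-\mathbf 1\|_\infty\le\eta$. It suffices to approximate all demands.

**Lemma 3.** *If for every demand $d$ there is $y\in\mathcal K$ with $\|y-d\|_\infty\le\eta/2$, then $\mathbf 1\in\mathcal K$.*

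**Proof.** Let $c$ be a linear function that is nonnegative on $\mathcal K$. Let $z$ maximize $c(z)$ over balanced vectors with $\|z\|_\infty\le\eta$, so that $c(z)\ge0$. Take the vector $y$ given for $d=\mathbf 1-z$. Since $y-d$ is balanced, $c(y-d)\le c(z)/2$. Hence
$$0\le c(y)\le c(\mathbf 1)-c(z)/2\le c(\mathbf 1).$$
The result follows from Farkas' lemma. ♦

To approximate a demand, we cover it by random alternating paths and complete each path to a move at little extra load. Random walks were used for fractional cycle decompositions by Joos and Kühn [2021]. Closing paths into cycles through an expander appears in Bucić and Montgomery [2022]. Here the completion must also eliminate all subtours.

We first describe the local structure of $G$. A *defect* is a cycle of $G$ of one of three kinds:

1. the two copies of a doubled edge;
2. a cycle of length between 3 and $g$ whose colors alternate at every node except possibly one;
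3. a cycle with one blue edge and between 2 and $D$ red edges.

A node is *$r$-plain* if the union of the walks of length at most $r$ from it is a tree.

**Lemma 4.** *The following hold whp.*

(a) *For every node $v$, consider the walks from $v$ made of at most $2R$ parts, each a blue edge or a red path of length at most $D$. Their union contains at most one cycle.*

(b) *At most $J$ nodes are not $3h$-plain. The set $\Sigma$ of nodes that lie on a defect or are not $2g$-plain has size $L^{O(1)}$.*

**Proof.** Explore the walks in (a) breadth first. This takes $O((2D+3)^{2R})=n^{o(1)}$ queries. The union is contained in the connected graph formed by the exposed edges and the red intervals of radius $\varrho=2RD$ centered at $v$ and at the answers. Call an answer *near* if its distance in $T$ from an earlier center is at most $4\varrho$.

With no near answer, the intervals are disjoint and the graph is a tree. With one near answer, at most one pair of intervals overlaps, and there is at most one cycle. By (E), two near answers occur with probability $n^{-2+o(1)}$. A union bound over $v$ proves (a).

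The same exploration, with single edges as parts and $\varrho=r$, shows that a node fails to be $r$-plain with probability $O(r9^r/n)$ for $r\le2g$. We have $9^{3h}=O(L^{48})$ and $9^{2g}=L^{O(1)}$. Nodes on defects of the first two kinds are not $2g$-plain, and the expected number of defects of the third kind is $O(D)$. Markov's inequality gives (b). ♦

Statements below about demands assume these two properties. By (a), distinct defects are at distance greater than $R$. Also, two nodes are joined by at most two non-backtracking walks of any given length up to $R$, one for each direction around the only available cycle. Finally, a ball of radius $5h$ in $G$ has at most $2\cdot3^{5h}\le J$ nodes.

## 6. Covering a Demand by Alternating Paths

In this section we cover a demand $d$ by weighted alternating paths. We then show that the subtours these paths create can be reached without overloading any edge.

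We begin by *marking* edges. In a defect of the third kind, mark the blue edge. In a defect of the second kind, list the edges as $e_1,\dots,e_m$, starting at the exceptional node if $m$ is odd. Mark $e_2$, and also $e_4$ if $m$ is even. A triangle of both kinds receives the same mark under both rules.

The ends of marked and doubled edges are *special*. Each defect has at most four special nodes, and each special node meets just one marked or doubled edge.

Replace each marked edge $e$ by two parallel copies, each with demand $d_e/2$. At every node $v$, define symmetric weights $t_v(e,f)$ for edges of opposite colors as follows.

- If $v$ meets no marked edge, let $t_v(e,f)=d_ed_f/d(v)$, where $d(v)$ is the red sum of $d$ at $v$.
- Suppose $v$ meets a marked edge $e$. Let $\bar e$ be the other edge of its color at $v$, and let $f_1,f_2$ be the edges of the opposite color. Link one copy of $e$ only to $f_1$ and the other only to $f_2$, each with weight $d_e/2$. Let $t_v(\bar e,f_i)=d_{f_i}-d_e/2$. Choose the links so that each copy is linked to an edge of the defect at exactly one of its two ends.

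In both cases the weights involving a given edge at $v$ sum to its demand. Consider the Markov chain on directed edges of $G^\circ$ that enters $v$ along $e$ and leaves along $f$ with probability $t_v(e,f)/d_e$. By symmetry of the weights, $d$ is a stationary measure, and the chain follows the same rule when read backward.

A *piece* is a walk of this chain with $2J-1$ edges, beginning and ending with a red edge. Give each directed red edge $e$ initial weight $d_e/(2J)$, and let $w(P)$ be the resulting weight of a piece $P$. We now identify the two copies of each marked edge again; the neighboring edges show which copy was used. The pieces with a given edge $e$ in a given position of its color have total weight $d_e/J$. So the total *load* of the pieces on $e$ is $d_e$ if $e$ is red, and $(1-1/J)d_e$ if $e$ is blue.

Whenever the chain crosses a marked edge, exactly one of the two neighboring edges of the walk belongs to the defect. It follows that nodes at most $g$ steps apart on the walk are distinct. Indeed, a shortest repetition would traverse a defect of the second kind, and the traversal would contain $e_2$ or $e_4$ as a marked inner edge.

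Consequently, among any five consecutive nodes one is not special, and each choice at that node has probability at most $0.51$. Given the past, the probability of being at a prescribed node $j$ steps later is therefore at most
$$2\cdot0.51^{\lfloor\min(j,R)/5\rfloor}\le4\cdot2^{-\min(j,R)/6}.\tag{3}$$

Call a piece *regular* if

- (R1) nodes more than $g$ steps apart on it are at distance greater than $D$ in $T$ and greater than $5h$ in $G$;
- (R2) it has at most four special nodes;
- (R3) its two ends are $2g$-plain.

A regular piece is a path. If $P$ is an alternating path whose first and last edges are red, exchanging its edges in $T$ leaves one path and some cycles. We call these cycles the *subtours* of $P$.

**Lemma 5.** *The irregular pieces put load $O(L/J)$ on each edge. Every subtour of a regular piece has more than $D$ nodes.*

**Proof.** Fix an edge $e$. The positions within $R$ steps of an end contribute load $O(R/J)$. Condition on $e$ occupying any other given position.

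Of two nodes more than $g$ steps apart, one is at least $g/2-1$ steps from $e$. Take the one farther from $e$, and generate the walk outward from $e$, leaving the last $\lfloor g/3\rfloor$ steps to this node until the other node is known. By (3), condition (R1) fails with probability $O(J^2D\,2^{-g/18})=O(1/J)$.

If (R1) holds but (R2) or (R3) fails, then some node at least $R/3$ steps from $e$ lies in $\Sigma$. By (3), this has probability $O(J|\Sigma|2^{-R/18})=O(1/J)$. This proves the first statement.

Now let $Z$ be a subtour of a regular piece $P$ with at most $D$ nodes. If $Z$ has one blue edge, it is a defect of the third kind. Then $P$ crosses its marked edge with neither neighbor on $Z$, which is impossible.

Otherwise, take a blue edge of $Z$ and the two maximal red paths of $Z$ next to it. By (R1), each joins two nodes at most $g$ steps apart on $P$. These paths share no edge with $P$ or with each other. Together with at most $2g+1$ consecutive edges of $P$ they form two distinct cycles, contrary to Lemma 4(a). ♦

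To handle all demands at once, we compare the chain with the *simple walk*. This walk alternates colors in $G$ and takes each of its two options with probability $1/2$. For a set $I$ of red edges and $1\le i\le J$, let $\mathbb E_{i,I}$ denote expectation for a simple walk with $2J-1$ edges, beginning with a red edge, whose $i$-th red edge is a uniformly random directed edge of $I$. For every function $\psi$ from walks to $[0,1]$,
$$\sum_{\substack{P\text{ regular}\\ i\text{-th red edge in }I}}w(P)\psi(P)=O(|I|/J)\,(\mathbb E_{i,I}\psi)^{3/4}.\tag{4}$$

To prove (4), generate the simple walk outward from its $i$-th red edge. Let $\Lambda$ be the product of $2d_f/d(v)$ over its steps at non-special nodes $v$, where $f$ is the edge chosen. By (R2), the weight of a regular piece is at most $32(|I|/J)\Lambda$ times its probability under the simple walk. Each factor of $\Lambda$ has conditional mean 1 and lies within $2\eta$ of 1. So $\mathbb E_{i,I}\Lambda^4\le(1+O(\eta^2))^{2J}=O(1)$, and Hölder's inequality gives (4).

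For a red edge $f$, let $\theta(f)$ be the sum of $w(P)/|Z|$ over the regular pieces $P$ that have a subtour $Z$ containing $f$. Here $|Z|$ is the number of nodes of $Z$.

**Lemma 6.** *Whp, $\theta(f)=O(L^2J^{-3/4})$ for every demand and every red edge $f$.*

**Proof.** Fix $f$ and a scale $s\in\{D,2D,4D,\dots\}$ with $s\le n$. Let $I$ be the set of red edges within distance $2s$ of $f$ in $T$. Then $s\le|I|\le5s$.

Given a sequence of $J$ directed red edges, join the head of each to the tail of the next. Let $E_i$ be the event that the edges are node-disjoint, that $f$ lies on a subtour with fewer than $2s$ nodes, and that the $i$-th edge is the first of them after $f$ along $T$. These events are disjoint, and $E_i$ forces the $i$-th edge to lie in $I$.

Suppose first that the edges are independent and uniform. Lemma 1 and rotational symmetry give
$$\sum\nolimits_i\Pr(E_i)\le\frac{2s}n(2+\ln J).$$
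So if $i$ is uniform and the $i$-th edge is conditioned to lie in $I$, then $E_i$ has probability $O((\ln J)/J)$.

Now put $\xi=J^{-1}\sum_i\mathbb E_{i,I}\mathbf 1_{E_i}$, which depends on $\pi$ but not on the demand. Let $m=\lceil L\rceil$. Then $\mathbb E\xi^m$ is the probability that $m$ simple walks, independent given $\pi$ and each with its own uniform $i$, all satisfy their events.

Generate these walks in turn, exposing $\pi$ as needed. Given the earlier walks, the starting edge of the next one meets them with probability $O(mJ/s)$. Otherwise, by (E), it can be coupled with the independent sequence with error probability $O(mJ^2/n)$. Both errors are $O(1/J)$. Hence $\mathbb E\xi^m\le(C(\ln J)/J)^m$ for an absolute constant $C$.

By Markov's inequality, $\xi\le8C(\ln J)/J$ except with probability $n^{-3}$. So whp this holds for all $f$ and $s$. By (4) and concavity, the subtours with $s\le|Z|<2s$ contribute $O(\xi^{3/4})$ to $\theta(f)$. There are at most $L$ scales, and by Lemma 5 they account for all subtours. ♦

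## 7. Completing Paths to Moves

In this section we complete pieces to moves and finish the proof of Theorem 4. We first build a tour with *virtual* edges, and then replace each virtual edge by an alternating path of $G$.

Let $P$ be an alternating path in $G$ with $2J-1$ edges, the first and last red. Let $Z_1,\dots,Z_r$ be its subtours, so that $r\le J$. Independently, choose a uniform red edge of each $Z_j$, called a *repair anchor*, and $r+1$ uniform edges of $T$, called *relay anchors*. The relays play the role of the random intermediate points of Valiant and Brebner [1981].

The *terminals* are the ends of $P$ and of the anchors. The ends of $P$ and of the repair anchors are *primary*.

Call the choice of anchors *clean* if

- $P$ and the anchors are pairwise node-disjoint, and
- the alternating walks of lengths $1,\dots,2h$ that leave a terminal by a blue edge all end at distinct nodes, none of them on $P$ or on an anchor.

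These walks then form disjoint trees, one for each terminal. No anchor is doubled, and no tree edge is doubled except possibly a red edge at a leaf.

For a regular piece, the choice is clean with probability $1-O(1/J)$. Indeed, (R1) and (R3) take care of the two ends of $P$. It is then enough that each anchor has $3h$-plain ends and is at distance greater than $5h$ from $P$ and from the other anchors. This excludes $O(J^2)$ edges for each anchor. By Lemma 5, each of the $O(J)$ anchors is uniform on at least $D/2$ edges.

Given a clean choice, exchange the edges of $P$ in $T$ and delete the repair anchors. Join the resulting $r+1$ paths into a tour with $r+1$ virtual edges, by a fixed rule. Assign the relay anchors to these virtual edges in order. For each virtual edge $ab$ with relay $zz'$, replace $ab$ and $zz'$ by the virtual edges $az,z'b$ or $az',zb$, whichever keeps a tour. We now have a tour with $2r+2$ virtual edges. Each joins a primary terminal to an end of its relay.

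The next lemma is the basic step in replacing them.

**Lemma 7.** *Condition on a partial exposure of $\pi$. Let $F$ be a tour with a virtual edge $ab$, where $a$ and $b$ meet no exposed edge. Let $X$ be a set of at most $n^{0.6}$ nodes that contains $a$, $b$, the ends of all exposed edges, and the ends of all red edges missing from $F$. Then with probability $\Omega(L^{-7/2})$ there is an alternating path $Q$ from $a$ to $b$, with $\ell$ blue and $\ell-1$ red edges, such that*

1. *the inner nodes of $Q$ avoid $X$;*
2. *no doubled edge meets $Q$;*
3. *exchanging the edges of $Q$ in $F-ab$ gives a tour.*

*Whether such a path exists can be decided with $O(\sqrt n)$ queries, none at a node of $X\setminus\{a,b\}$.*

**Proof.** A sequence of $\ell-1$ directed red edges specifies a possible path from $a$ to $b$. Call it a *candidate* if it satisfies condition 3 and its red edges are at distance greater than 2 in $T$ from one another and from $X$. A uniform sequence of directed edges of $F$ is red and separated in this way with probability $1-O(\ell n^{-0.4})$. By Lemma 1, there are $\Omega((2n)^{\ell-1}\ell^{-1/2})$ candidates.

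By (E), the blue edges of a candidate are all present with probability $(1+o(1))(2/n)^\ell$. Given this, condition 2 fails with probability $O(\ell/n)$. Let $Y'$ count the candidates present, and let $Y$ count those that also satisfy condition 2. Since $n\le4^\ell\le4n$,
$$\mathbb EY\sim\mathbb EY'=\Omega(\ell^{-1/2}).$$

Condition on the presence of a candidate $Q$, and consider another candidate $Q'$. In the list of blue edges of $Q'$, suppose that those not in $Q$ number $f$ and form $q\ge1$ maximal runs. By separation, each maximal stretch of shared blue edges follows a subpath of $Q$. So $Q'$ is determined by the lengths of the runs, the directed red edges just before and after each run, and the $f-q$ directed red edges inside the runs.

A red edge bordering a run has an end on $Q$, so there are $O(\ell)$ choices for it. Thus the lengths and bordering edges can be chosen in at most $(C\ell^3)^q$ ways, and the inner edges in at most $(2n)^{f-q}$ ways. The new blue edges are present with probability at most $2(2/n)^f$. Therefore
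$$\mathbb E[Y'\mid Q\text{ present}]\le1+2\cdot4^\ell\sum_{q\ge1}\Big(\frac{C\ell^3}{2n}\Big)^q=O(\ell^3).$$
It follows that $\mathbb EY^2=O(\ell^3)\,\mathbb EY$, and so $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2=\Omega(\ell^{-7/2})$.

To decide existence, query at $a$, at $b$, and at all nodes reached from them by alternating walks of at most $\ell$ edges that start with a blue edge and avoid $X$ after their first node. This takes $O(2^\ell)=O(\sqrt n)$ queries and reaches every node of every eligible path. ♦

**Lemma 8.** *Condition on the blue edges of $P$, on a clean choice of anchors, and on the blue edges of the trees. With probability $1-O(n^{-10})$, all virtual edges can be replaced by disjoint alternating paths in $G^\circ$, each with $\ell+2h$ blue edges and meeting $P$ and the anchors only at its ends, so that the result is a tour.*

**Proof.** We treat the virtual edges in turn, using the rotations of Lin and Kernighan [1973] and Pósa [1976]. Deleting the current virtual edge leaves a Hamiltonian path. A *rotation* at an end $u$ adds a blue edge $uz$ and deletes the edge at $z$ that leads toward $u$ along the path. The result is again a Hamiltonian path.

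For each word in $\{\pi,\pi^{-1}\}^h$ we make a *trial*. Perform $h$ rotations at one end and then $h$ at the other, choosing the blue edges according to the word. These rotations stay in the trees of the two terminals, because both red edges at each node $z$ are still present. They end at two leaves $a$ and $b$, and different words give different leaves.

If $a$ or $b$ meets an exposed edge, skip the trial. Otherwise join them by a virtual edge and apply Lemma 7. Take $X$ to consist of the nodes of $P$, of the anchors, of all trees, and of all exposed edges. If the trial succeeds, keep the rotations and the path $Q$, and go to the next virtual edge. If it fails, undo the rotations. Cleanness and condition 2 of Lemma 7 ensure that no edge used is doubled.

The procedure makes $O(J2^h\sqrt n)=n^{1/2+o(1)}$ queries, so $|X|\le n^{0.6}$ throughout. Initially no leaf meets an exposed edge. Before its own trial, a leaf can acquire one only by being the answer to a query. There are $n^{o(1)}$ leaves, so by (E) the probability that 30 or more answers are leaves is $n^{-15+o(1)}$.

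Outside this event, fewer than 30 trials are skipped. Since $2^h\ge L^5$, the probability that $2^h-30$ trials all fail for some virtual edge is at most $O(J)\exp(-\Omega(L^{3/2}))=O(n^{-10})$. ♦

We call the replacing paths *connections*.

**Proof of Theorem 4(b).** For an alternating path $P$, let $\psi(P)$ be the probability, over the anchors, that they are clean but the procedure of Lemma 8 fails. Put $\psi=0$ on walks that are not paths. This function does not depend on the demand.

Generate a simple walk, its anchors and their trees by exposing $\pi$, and then apply Lemma 8. This shows that the mean of $\mathbb E_{1,T}\psi$ over $\pi$ is $O(n^{-10})$. So whp $\mathbb E_{1,T}\psi\le n^{-9}$. Fix a $\pi$ for which this bound and the conclusions of Lemmas 4 and 6 hold, and fix any demand $d$.

For a regular piece $P$, let $W$ be the union of $P$, its anchors and its connections if the construction succeeds. Otherwise let $W=\emptyset$. Then $W$ is a move in $G^\circ$ of size $O(JL)$, which is at most $L^{102}$. Averaging over the anchors, put
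$$y=\sum_{P\text{ regular}}w(P)\,\mathbb E\,\mathbf 1_W\in\mathcal K.$$
We estimate the three contributions to $y_e$.

*Pieces.* All pieces together put load $d_e-O(1/J)$ on $e$. We lose $O(L/J)$ to irregular pieces and $O(1/J)$ to unclean choices. By (4), we lose $O(n\cdot n^{-27/4})$ to failures of Lemma 8. So the pieces contribute $d_e-O(L/J)$.

*Anchors.* Let $\tau$ be the maximum, over all nodes, of the total weight with which the node is a primary terminal of a regular piece. The ends of pieces contribute $O(1/J)$ at each node. At least half the edges of a subtour are red, so a red edge $f$ is a repair anchor with weight at most $2\theta(f)$. By Lemma 6, $\tau=O(L^2J^{-3/4})$. The repair anchors put load at most $\tau$ on each edge. The relay anchors are uniform and have total weight at most $n\tau$, so they also put load at most $\tau$ on each edge.

*Connections.* A relay is uniform and independent of $P$ and of the repair anchors. Hence the connections from a given primary terminal $a$ to a given node $b$ have total weight at most $2\tau/n$. Put $\ell'=\ell+2h$. At most $\ell'4^{\ell'}=O(nL^{21})$ alternating walks with $\ell'$ blue and $\ell'-1$ red edges contain $e$. So at most this many pairs $(a,b)$ can have a connection through $e$. The load of the connections is therefore
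$$O(\tau L^{21})=O(L^{23}J^{-3/4})=O(L^{-52}).$$

Altogether $\|y-d\|_\infty=O(L^{-52})$, uniformly in $d$, whereas $\eta\sim L^{-50}$. Lemma 3 gives $\mathbf 1\in\mathcal K$. By Proposition 1, $T'\in k\text{-opt}^*(T)$ for every $k\ge L^{102}$. ♦

## 8. Conclusions

For the symmetric TSP we have determined the size of $2\text{-opt}^*(T)$ exactly for $n\ge5$, and the size of $k\text{-opt}^*(T)$ up to a subexponential factor for each fixed $k$. For fixed $k$, a $k$-optimal tour is thus guaranteed, independently of the costs, to be no worse than only a vanishing fraction of the tours. When $k\ge(\log_2n)^{102}$, the guarantee covers almost all tours.

We have not located the transition precisely. Theorem 4 places it between $\frac12\log_2n-O(1)$ and $(\log_2n)^{102}$, and we made no effort to reduce the exponent. It is open whether $k=O(\log n)$ suffices. It would also be of interest to find the subexponential factor in Theorem 3 for $k\ge3$.
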